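# Optimal Prediction under Performative Shift in an Unknown Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the performative risk requires predicting how a population would react to models that were never deployed. We study this problem when deployment shifts a latent representation of the data, and the representation, the latent distribution and the shift matrix are all unknown. We prove that, for strictly log-concave latent distributions, the first-order response at a single parameter determines the whole distribution map, together with the representation up to an affine map. Log-concavity is essentially necessary. The proof rests on the observation that the law of the score is the moment measure of the latent distribution. For well-conditioned models, we establish a Lipschitz stability bound that does not depend on any dimension. As a consequence, $p+1$ nearby deployments of a model with $p$ parameters suffice to approach the global performative optimum over any bounded set, for any bounded loss. Fewer deployments cannot determine the distribution map, even in the Gaussian linear model. Under an additional smoothness condition, $(p+1)(p+2)/2$ deployments determine it exactly.

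## 1 Introduction

A deployed decision rule changes the behavior of the people it evaluates. Following Perdomo et al. (2020), let $\mathbb P_\theta$ be the distribution of the data after a model with parameter $\theta\in\mathbb R^p$ is deployed. The learner wants to minimize the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E_\theta[\ell(Z;\theta)].$$
Deployments are costly, and large departures from the current model are often unacceptable. The learner must therefore extrapolate the *distribution map* $\theta\mapsto\mathbb P_\theta$ from a few nearby values of $\theta$.

Without structure, this cannot be done. Global guarantees for Lipschitz maps have a worst-case cost exponential in $p$ (Jagadeesan et al., 2022), and model-free local methods need new deployments at every iteration (Du et al., 2026). Few deployments suffice to find a stable mixture of models (Farina and Perdomo, 2026), but stability does not imply optimality. Methods that do extrapolate assume a known parametric family (Izzo et al., 2021; Lin and Zrnic, 2024) or a location-scale effect on the observed features (Miller et al., 2021).

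Cyffers et al. (2024) describe performative effects by a push-forward operator, which avoids specifying the data distribution. They suggest placing the effect in the latent space of a variational autoencoder or a normalizing flow, which for a linear shift gives
$$Z\overset{d}{=}\varphi(U+\Pi\theta).\tag{1}$$
Their gradient estimator needs the operator to be known, and they ask whether one can optimize without an explicit model of the effect. In (1), the difficulty is that a generative model may fit the data perfectly while using a latent space in which the effect is not a shift. We thus ask whether $\varphi$, $\Pi$ and the law of $U$ can all be learned from a few deployments.

Related questions are studied in representation learning. Results with finitely many environments typically use conditionally independent coordinates or exponential families (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020). Two works on latent shifts are closest to ours. Von Kügelgen et al. (2025) prove identification and extrapolation for Gaussian $U$. Saengkyongam et al. (2024) allow an unknown analytic density with non-vanishing characteristic function, but observe an open set of interventions. Yi et al. (2026) place several such results in a common framework. We assume no parametric form, analyticity or independence between the shifted coordinates. Our contributions are the following.

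**(i) Identification by log-concavity.** The distribution $\mathbb P_0$ and its first derivative in $\theta$ determine the whole model when $U$ is strictly log-concave. The main tool is the uniqueness theorem for moment measures of Cordero-Erausquin and Klartag (2015). We also prove a converse.

**(ii) Dimension-free stability.** A convex program turns any estimate of the first-order response into estimates of the representation, the latent law and all likelihood ratios. Their errors are linear in the initial error.

**(iii) Global optimization from $p+1$ deployments.** Any well-conditioned model that fits $p+1$ nearby deployments also predicts distant ones. The number of deployments is optimal, and so is the order of the extrapolation radius.

## 2 Latent Shift Model for Performative Effects

In this section, we state the model and describe what is observable near the current parameter, taken to be $\theta=0$. The data lie in a standard Borel space $\mathcal Z$. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. We use $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

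**Assumption 1 (Latent Shift Model).** There exist

- a continuous *potential* $V:\mathbb R^k\to\mathbb R$ with $\int e^{-V}=1$,
- a surjective matrix $\Pi\in\mathbb R^{k\times p}$,
- a measurable *encoder* $\psi:\mathcal Z\to\mathbb R^k$,
- a Markov kernel $K$, the *decoder*, with $K(x,\{\psi=x\})=1$ for almost every $x$,

such that for all $\theta$,
$$\mathbb P_\theta=\int K(x,\cdot)\,e^{-V(x-\Pi\theta)}\,dx .$$

The learner knows none of $k,V,\Pi,\psi,K$. The assumption covers (1) for any injective measurable $\varphi$, with $U\sim e^{-V}$. It also covers $Z=\varphi(U+\Pi\theta,N)$, where $\varphi$ is injective and $N$ collects static features, independent of $U$, with arbitrary law and dimension.

Integrating against $K$ shows that
$$w_\theta(z):=\frac{d\mathbb P_\theta}{d\mathbb P_0}(z)=\exp\big(V(\psi(z))-V(\psi(z)-\Pi\theta)\big).\tag{2}$$

**Definition 1 (First-order Response).** Suppose $V$ is differentiable almost everywhere. The *score* is
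$$s(z)=\nabla_\theta w_\theta(z)\big|_{\theta=0}=\Pi^T\nabla V(\psi(z)),\tag{3}$$
and the *first-order response* is the pair $(\mathbb P_0,s)$.

The score depends only on the distribution map near $0$, since $s_j$ is the almost sure limit of $n(w_{e_j/n}-1)$.

**Remark 1 (Classification).** In the classification setting of Cyffers et al. (2024), class proportions are fixed and only the unfavored class moves. Our results then apply to the conditional law of that class. The classifier is arbitrary, and the loss may be the 0–1 loss.

## 3 Identification from the First-order Response

Under $\mathbb P_0$, the variable $\psi(Z)$ has density $e^{-V}$. By (3), the *law* of $s(Z)$ therefore does not depend on the decoder. Up to $\Pi^T$, it is the law of $\nabla V(U)$, which is known in convex geometry as the *moment measure* of $V$. We use the following result, whose smooth case originates in toric geometry (see Berman and Berndtsson, 2013).

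**Fact 1 (Cordero-Erausquin and Klartag, 2015).** *Let $V,V':\mathbb R^k\to\mathbb R$ be convex, with $\int e^{-V}=\int e^{-V'}=1$. If they have the same moment measure, then $V'=V(\cdot-c)$ for some $c\in\mathbb R^k$.*

**Theorem 1 (Identification of the Distribution Map).** *Consider two latent shift models with strictly convex potentials and the same first-order response. Then $k'=k$, and there are an invertible matrix $A$ and a vector $c$ such that*
$$\psi'=A\psi+c\quad\mathbb P_0\text{-a.s.},\qquad \Pi'=A\Pi,\qquad U'\overset d=AU+c .$$
*Moreover, $\mathbb P'_\theta=\mathbb P_\theta$ for every $\theta\in\mathbb R^p$.*

*Proof.* If $v^T\nabla V=0$ almost everywhere for some $v\neq0$, then $V$ is constant along $v$, which contradicts integrability. Hence the smallest linear subspace containing $s(Z)$ almost surely is the range of $\Pi^T$. The same holds for $\Pi'^T$. Both matrices are injective, so $k'=k$ and $\Pi'=A\Pi$ with $A$ invertible.

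Applying $A^{-1}$ to the latent space of the second model, we may assume $\Pi'=\Pi$. Then (3) gives $\nabla V(\psi(Z))=\nabla V'(\psi'(Z))$ almost surely. The two moment measures coincide, so $V'=V(\cdot-c)$ by Fact 1. Thus $\nabla V(\psi)=\nabla V(\psi'-c)$, and strict convexity gives $\psi'=\psi+c$. By (2), all likelihood ratios agree. ∎

**Example 1 (Reading the Map from the Score).** Suppose that $s(Z)\sim\mathcal N(0,J)$. Then $U$ must be Gaussian, and $w_\theta=\exp(\theta^Ts-\theta^TJ\theta/2)$. Suppose instead that $p=1$ and $s(Z)$ is uniform on $(-1,1)$. Then $U$ must be logistic, one may take $\psi=2\operatorname{artanh}s$, and
$$w_\theta=\big(\cosh(\theta/2)-s\sinh(\theta/2)\big)^{-2}.$$
The law of the score thus selects the extrapolation formula.

The next result shows that convexity is needed even when the latent law and the shift matrix are known. Its proof, in Appendix A.1, uses random decoders.

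**Theorem 2 (Necessity of Log-concavity).** *Let $V$ be a $C^2$ potential on $\mathbb R^p$ with $V(x)/|x|\to\infty$ as $|x|\to\infty$. If $V$ is not convex, there are two latent shift models with potential $V$ and $\Pi=I$ that have the same first-order response and different distribution maps.*

**Remark 2 (Push-forward Operator and Nonlinear Shifts).** For an invertible decoder, Theorem 1 identifies the operator $z\mapsto\psi^{-1}(\psi(z)+\Pi\theta)$, which is the input required by the gradient estimator of Cyffers et al. (2024). Now replace $\Pi\theta$ by a smooth map $\Pi(\theta)$ that vanishes at $0$ and has a surjective Jacobian there. The first-order response is that of the linearized model, so the encoder and the latent law are still identified. Each further deployment then reveals $\Pi(\theta)=\mathbb E_\theta\psi-\mathbb E_0\psi$.

## 4 Stability of the Extrapolation

In this section, we make Theorem 1 quantitative. We take $k=p$ and choose latent coordinates in which $\Pi=I$.

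**Assumption 2 (Conditioning).** We have $\Pi=I$ and $V\in\mathcal V_\kappa$, the set of $C^2$ functions on $\mathbb R^p$ with $\int e^{-V}=1$ and $I\preceq\nabla^2V\preceq\kappa I$.

In the original coordinates, this reads $I\preceq\Pi^T\nabla^2V\,\Pi\preceq\kappa I$. The lower bound fixes the unit of $\theta$. Nothing is required of the decoder.

Let $W^*$ denote the Legendre transform of $W$. We consider the following procedure.

**Algorithm 1 (Extrapolation by Moment Measures).**

1. Estimate the score by a function $\hat s$ with $\mathbb E_0\hat s=0$.
2. Minimize $\mathbb E_0[W^*(\hat s(Z))]$ approximately over $W\in\mathcal V_\kappa$.
3. Return the encoder $\hat\psi=\nabla W^*\circ\hat s$ and the weights $\hat w_\theta=\exp\big(W(\hat\psi)-W(\hat\psi-\theta)\big)$.

Step 1 is a supervised problem. The ratio $w_{\varepsilon e_j}$ can be learned by classifying samples according to their deployment, and $2(\sqrt{w_{\varepsilon e_j}}-1)/\varepsilon$ is within $\kappa\varepsilon/2$ of $s_j$ in $L^2(\mathbb P_0)$, by (9) below.

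Step 2 is a convex problem in $u=W^*$. It amounts to minimizing $\mathbb E_0u(\hat s)-\log\int e^{-u^*}$ subject to $\kappa^{-1}I\preceq\nabla^2u\preceq I$. This is the functional of Cordero-Erausquin and Klartag, which is convex by Prékopa's theorem.

**Theorem 3 (Dimension-free Stability).** *Let $V,W\in\mathcal V_\kappa$, $X\sim e^{-V}$ and $S=\nabla V(X)$. Let $\hat S$ be a centered random vector on the same probability space, such that*
$$\|\hat S-S\|_2\le\eta\qquad\text{and}\qquad\mathbb E\,W^*(\hat S)\le\mathbb E\,V^*(\hat S)+\eta^2 .$$
*Set $\hat X=\nabla W^*(\hat S)$, $w_\theta=e^{V(X)-V(X-\theta)}$ and $\hat w_\theta=e^{W(\hat X)-W(\hat X-\theta)}$. Then there is $c\in\mathbb R^p$ such that*
$$\|\hat X-X-c\|_2\le7\sqrt\kappa\,\eta,\qquad \mathrm{KL}\big(e^{-W(\cdot+c)}\,\big\|\,e^{-V}\big)\le18\kappa^2\eta^2 .\tag{4}$$
*Moreover, for every $\theta\in\mathbb R^p$,*
$$\mathbb E\Big[w_\theta\min\big\{1,|\log(\hat w_\theta/w_\theta)|\big\}\Big]\le27\,\kappa\,e^{\kappa|\theta|^2}\eta .\tag{5}$$

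The proof is in Appendix A.2. Taking $X=\psi(Z)$ and $\hat S=\hat s(Z)$, the theorem applies to Algorithm 1 whenever step 1 has error at most $\eta$ and step 2 is solved to accuracy $\eta^2$. The left side of (5) is then an expectation under the unobserved distribution $\mathbb P_\theta$.

Stability of moment measures has been studied under other assumptions by Delalande and Farinelli (2025) and Machado and Ramos (2025). Our application needs control of the encoder and of the likelihood ratios, in addition to the latent law. We obtain it by keeping the remainder terms in the transport argument of Cordero-Erausquin and Klartag (2015) and Santambrogio (2016).

## 5 Performative Optimization with Few Deployments

We now turn to finitely many deployments. Fix a step $\varepsilon>0$, and let $\theta_0=0$ and $\theta_j=\varepsilon e_j$ for $1\le j\le p$. The following result is proved in Appendix A.3.

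**Theorem 4 (Extrapolation from $p+1$ Deployments).** *Let $(\mathbb P_\theta)$ and $(\mathbb Q_\theta)$ satisfy Assumptions 1 and 2, with possibly different potentials, encoders and decoders. If $H(\mathbb P_{\theta_j},\mathbb Q_{\theta_j})\le\delta$ for $0\le j\le p$, then for every $\theta\in\mathbb R^p$,*
$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\le48\,\kappa\sqrt p\,\Big(\kappa\varepsilon+\frac{4\delta}{\varepsilon}\Big)e^{\kappa|\theta|^2}.\tag{6}$$

The bound holds however $\mathbb Q$ was fitted, and it does not involve the dimension of the data. It can therefore be combined with any density estimator.

We use the following guarantee (Birgé, 2006; Baraud et al., 2017). Given $n$ independent draws from any law $P$ and a finite family $\mathcal F$ of laws, one can select $\hat F\in\mathcal F$ such that, with probability at least $1-\alpha$,
$$H^2(P,\hat F)\le C_0\Big(\min_{F\in\mathcal F}H^2(P,F)+\frac{\log(2|\mathcal F|/\alpha)}n\Big),$$
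where $C_0$ is universal.

**Corollary 1 (Global Performative Optimality).** *Suppose that Assumptions 1 and 2 hold, that $\ell$ takes values in $[0,1]$, and that $\Theta\subset\{|\theta|\le R\}$. Let $\mathcal M$ be a finite class of models satisfying the same assumptions, and set*
$$\delta^2=C_0\Big(\min_{\mathbb Q\in\mathcal M}\sum_{j=0}^pH^2(\mathbb P_{\theta_j},\mathbb Q_{\theta_j})+\frac{\log(2|\mathcal M|/\alpha)}n\Big).$$
*From $n$ samples at each of $\theta_0,\dots,\theta_p$, one can select $\hat{\mathbb Q}\in\mathcal M$ such that, with probability at least $1-\alpha$, every minimizer $\hat\theta\in\Theta$ of the performative risk of $\hat{\mathbb Q}$ satisfies*
$$\mathrm{PR}(\hat\theta)-\inf_\Theta\mathrm{PR}\le96\,\kappa\sqrt p\,\Big(\kappa\varepsilon+\frac{4\delta}\varepsilon\Big)e^{\kappa R^2}.$$

*Proof.* Apply the selection rule to the product laws $\bigotimes_j\mathbb Q_{\theta_j}$. Since $H^2$ is subadditive over products and decreases under marginalization, the hypothesis of Theorem 4 holds with probability at least $1-\alpha$. The true and fitted risks then differ on $\Theta$ by at most the bound (6) at radius $R$. The excess risk is at most twice that bound. ∎

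The class $\mathcal M$ may be a net of a family of normalizing flows with learned log-concave priors. If it contains the true model, the choice $\varepsilon=2\sqrt{\delta/\kappa}$ gives an excess risk of order
$$\kappa^{3/2}e^{\kappa R^2}\sqrt p\,\Big(\frac{\log(2|\mathcal M|/\alpha)}{n}\Big)^{1/4}.$$
The deployments are non-adaptive, the same data serve for all losses, and $\mathrm{PR}$ need not be convex. The guarantee is statistical and does not bound the cost of computing $\hat\theta$.

At a fixed step, (6) leaves a bias of order $\varepsilon$. A quadratic number of deployments removes it (see Appendix A.4).

**Theorem 5 (Exact Identification).** *Suppose that Assumptions 1 and 2 hold, that $\nabla^2V$ is $M$-Lipschitz in operator norm, and that $\varepsilon M\sqrt p\le1$. Let $(\mathbb Q_\theta)$ be any latent shift model with a convex potential, in any latent dimension. If $\mathbb Q_\theta=\mathbb P_\theta$ at the $(p+1)(p+2)/2$ points $\theta_i+\theta_j$, $0\le i\le j\le p$, then $\mathbb Q_\theta=\mathbb P_\theta$ for all $\theta$.*

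Finally, neither the number of deployments nor the Gaussian growth in (6) can be avoided. Let $\Phi$ be the standard normal distribution function.

**Proposition 1 (Limits of Extrapolation).** *Let $\mathbb P_\theta=\mathcal N(\theta,I_p)$ and $\kappa>1$. In each case below, there is a model $\mathbb Q$ with the stated properties that satisfies Assumptions 1 and 2 and has a diffeomorphic decoder.*

*(a) Given any $p$ deployments, $\mathbb Q$ agrees with $\mathbb P$ at all of them, but $\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\ge2\Phi\big((\sqrt\kappa-1)/2\big)-1$ for some unit vector $\theta$.*

*(b) Given $R\ge3$, we have $\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\le e^{-(R-3)^2/2}$ for all $|\theta|\le1$, but $\mathrm{TV}(\mathbb P_{Re_1},\mathbb Q_{Re_1})\ge0.8$.*

*Proof.* (a) The deployments lie in a hyperplane $\{v^T\theta=\beta\}$ with $|v|=1$. Let $t=\sqrt\kappa-1$ and $A=I+tvv^T$. Take $U\sim\mathcal N(0,A^{-2})$ and $\varphi(x)=Ax-t\beta v$. Then $\mathbb Q_\theta=\mathcal N(\theta+t(v^T\theta-\beta)v,\,I)$. At one of $\theta=\pm v$, the two means differ by at least $t$.

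(b) Take $U\sim\mathcal N(0,I)$ and $\varphi(x)=x+g(x_1)e_1$, where $g$ is smooth and nondecreasing, equals $0$ below $R-2$, and equals $4$ above $R-1$. For $|\theta|\le1$, the decoder moves a sample with probability at most $\Phi(3-R)\le e^{-(R-3)^2/2}$. At $\theta=Re_1$, the event $\{z_1\ge R+3\}$ has probability $\Phi(-3)$ under $\mathbb P_\theta$ and at least $\Phi(1)$ under $\mathbb Q_\theta$. ∎

For fixed $p$ and $\kappa$, a fit of accuracy $\delta$ near the origin thus permits extrapolation to a radius of order $\sqrt{\log(1/\delta)}$, and no further.

## 6 Conclusion

We have shown that a performative shift can be learned without knowing the space in which it takes place. For strictly log-concave latent distributions, the law of the score determines the latent law, and the score itself then determines the representation. For well-conditioned models this recovery is stable, and it needs no more deployments than the Gaussian linear model.

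Some questions remain open. We do not know whether $p+1$ deployments at a fixed step identify the map exactly, or whether the rate $n^{-1/4}$ is optimal. We have also not treated unobserved static features that are dependent on the shifted ones.

## A Supplementary Material

### A.1 Proof of Theorem 2

Let $X\sim e^{-V}$, and let $\rho_y$ be its conditional law given $\nabla V(X)=y$. On $\mathcal Z=\mathbb R^p\times\mathbb R^p$, define a first model by
$$\psi(x,x')=x,\qquad K(x,\cdot)=\delta_x\otimes\rho_{\nabla V(x)}.$$
Define the second model by exchanging the two coordinates. At $\theta=0$, both give the law of a pair $(X,X')$ that is conditionally i.i.d. given $\nabla V(X)$. Their scores $\nabla V(X)$ and $\nabla V(X')$ are almost surely equal, so they have the same first-order response.

Suppose that their distribution maps agree. Apply (2) at all rational $\theta$ and use continuity. Almost surely, the function $V(\cdot+X'-X)-V$ is then constant. The constant is zero by normalization, and a probability density has no nonzero period, so $X=X'$. Thus almost every $\rho_y$ is a point mass, and $\nabla V$ is injective on a set of full Lebesgue measure. We show that this is impossible.

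Let $\Omega$ be the set of points whose tangent plane is not a global minorant of $V$. It is open, and it is nonempty because $V$ is not convex.

*Case 1: $\nabla^2V$ is singular throughout $\Omega$.* Near a point where its rank is maximal in $\Omega$, the rank is a constant $r<p$. By the constant rank theorem, $\nabla V$ locally depends on only $r$ coordinates of a $C^1$ chart. By Fubini's theorem, it is not injective on any set of full measure.

*Case 2: $\nabla^2V$ is invertible somewhere in $\Omega$.* Then $\nabla V(\Omega)$ has nonempty interior. By Sard's theorem, it contains a regular value $y=\nabla V(x_1)$ with $x_1\in\Omega$. By superlinearity, $V(x)-y^Tx$ has a global minimizer $x_2$. This point satisfies $\nabla V(x_2)=y$ and $x_2\notin\Omega$. Since $y$ is regular, $\nabla V$ maps disjoint neighborhoods of $x_1$ and $x_2$ diffeomorphically onto the same open set. Again, it is not injective on any set of full measure. ∎

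### A.2 Proof of Theorem 3

We use two standard results for $V,W\in\mathcal V_\kappa$.

- *Poincaré inequality* (Brascamp and Lieb, 1976). If $X\sim e^{-V}$ and $f$ is Lipschitz, then $\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2$.
- *Contraction theorem* (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). The optimal transport map $T$ from $e^{-V}$ to $e^{-W}$, which is the gradient of a convex function, is $\sqrt\kappa$-Lipschitz.

The contraction theorem also applies to $T^{-1}$. Hence, almost everywhere, the Jacobian $DT$ is symmetric with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, and the change of variables formula gives
$$V(x)=W(T(x))-\log\det DT(x).\tag{7}$$

**Lemma 1.** *Let $V,W\in\mathcal V_\kappa$, $X\sim e^{-V}$ and $S=\nabla V(X)$. Set $\mathcal E=\mathbb E[W^*(S)-V^*(S)]$ and $c=\mathbb E[T(X)-X]$. Then $\mathcal E\ge0$, and*
$$\|\nabla W^*(S)-X-c\|_2\le2\kappa^{1/4}\sqrt{\mathcal E},\qquad \mathrm{KL}\big(e^{-W(\cdot+c)}\,\|\,e^{-V}\big)\le2\kappa^{3/2}\mathcal E .$$

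*Proof.* Write $T$ for $T(X)$ and $DT$ for $DT(X)$, and define
$$B=\mathbb E\big[W(T)+W^*(S)-S\cdot T\big],\qquad D=\mathbb E\big[\operatorname{tr}DT-p-\log\det DT\big].$$
Integration by parts gives $\mathbb ES=0$ and $\mathbb E[S\cdot(T-X)]=\mathbb E[\operatorname{tr}DT-p]$. Using $V^*(S)=S\cdot X-V(X)$ and (7), we obtain
$$\mathcal E=B+\mathbb E\big[S\cdot(T-X)+V(X)-W(T)\big]=B+D.$$

The function $y\mapsto W(y)+W^*(S)-S\cdot y$ is $1$-strongly convex, with minimum $0$ at $\nabla W^*(S)$. Therefore
$$\|T-\nabla W^*(S)\|_2^2\le2B.$$
Next, $t-1-\log t\ge(t-1)^2/(2\sqrt\kappa)$ for $0<t\le\sqrt\kappa$. Applying the Poincaré inequality to each coordinate of $T-X$ gives
$$\|T-X-c\|_2^2\le\mathbb E\|DT-I\|_F^2\le2\sqrt\kappa\,D.\tag{8}$$
In particular $B,D\ge0$, and
$$\|\nabla W^*(S)-X-c\|_2\le\sqrt{2B}+\sqrt{2\sqrt\kappa D}\le2\kappa^{1/4}\sqrt{\mathcal E}.$$

Finally, $T-c$ has density $e^{-W(\cdot+c)}$. By (7), the bound $\nabla^2V\preceq\kappa I$, and (8),
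$$\begin{aligned}\mathrm{KL}&=\mathbb E\big[V(T-c)-V(X)-\log\det DT\big]\\&\le\mathbb E\big[S\cdot(T-c-X)-\log\det DT\big]+\tfrac\kappa2\|T-X-c\|_2^2\\&\le(1+\kappa^{3/2})D\le2\kappa^{3/2}\mathcal E.\qquad∎\end{aligned}$$

**Proof of (4).** Let $G(y)=W^*(y)-V^*(y)-c\cdot y$. Since $S$ and $\hat S$ are centered, $\mathbb EG(S)=\mathcal E$ and $\mathbb EG(\hat S)\le\eta^2$. We also have $\nabla^2G\succeq-I$ and $\nabla G(S)=\nabla W^*(S)-X-c$. A Taylor expansion at $S$ and Lemma 1 give
$$\mathcal E\le\mathbb EG(\hat S)+\eta\|\nabla G(S)\|_2+\tfrac12\eta^2\le\tfrac32\eta^2+2\kappa^{1/4}\eta\sqrt{\mathcal E}.$$
Solving this quadratic inequality yields $\sqrt{\mathcal E}\le3\kappa^{1/4}\eta$. Lemma 1 now gives the bound on the divergence. Since $\nabla W^*$ is $1$-Lipschitz, it also gives
$$\|\hat X-X-c\|_2\le\eta+6\sqrt\kappa\,\eta\le7\sqrt\kappa\,\eta.$$

**Proof of (5).** Replacing $W$ by $W(\cdot+c)$ and $\hat X$ by $\hat X-c$ leaves $\hat w_\theta$ unchanged, so we assume $c=0$. Let $u=W-V$ and $m(t)=\min\{1,|t|\}$. The map $x\mapsto W(x)-W(x-\theta)$ is $\kappa|\theta|$-Lipschitz, and $m$ is subadditive. Hence
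$$m\big(\log(\hat w_\theta/w_\theta)\big)\le\kappa|\theta|\,|\hat X-X|+m(u(X))+m(u(X-\theta)).$$

We have $m(t)\le3|1-e^{-t/2}|$ for all $t$, and $H^2\le\mathrm{KL}$. By (4),
$$\|m(u(X))\|_2\le3H(e^{-V},e^{-W})\le13\kappa\eta.$$
A change of variables gives $\mathbb E[w_\theta\,m(u(X-\theta))]=\mathbb E\,m(u(X))\le13\kappa\eta$. Since $V(x)+V(x-2\theta)-2V(x-\theta)\le\kappa|\theta|^2$, we also have
$$\mathbb Ew_\theta^2=\int e^{V(x)-2V(x-\theta)}\,dx\le e^{\kappa|\theta|^2}.$$

Put $r=\sqrt\kappa|\theta|$, and apply the Cauchy–Schwarz inequality to the first two terms. The left side of (5) is at most $\kappa\eta(7r+26)e^{r^2/2}$. We conclude with $7r+26\le27+13r^2\le27e^{r^2/2}$. ∎

### A.3 Proof of Theorem 4

Let $(V,\psi,s)$ and $(W,\psi',s')$ be the potentials, encoders and scores of the two models. Set $\gamma=\kappa\varepsilon+4\delta/\varepsilon$, so that $\gamma^2\ge16\kappa\delta$. Let $\nu=\mathbb P_0+\mathbb Q_0$, and write
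$$a_j=\sqrt{d\mathbb P_{\theta_j}/d\nu},\qquad b_j=\sqrt{d\mathbb Q_{\theta_j}/d\nu},\qquad a=a_0,\quad b=b_0.$$

**Step 1: finite differences.** Subscripts on $V$ denote partial derivatives. Under $e^{-V}$, integration by parts gives
$$\mathbb EV_j^2=\mathbb EV_{jj}\le\kappa,\qquad\mathbb EV_j^4=3\,\mathbb E[V_j^2V_{jj}]\le3\kappa^2.$$
For $f=e^{-V/2}$, it follows that
$$\int(\partial_j^2f)^2=\mathbb E\big(\tfrac14V_j^2-\tfrac12V_{jj}\big)^2=\mathbb E\big[\tfrac14V_{jj}^2-\tfrac1{16}V_j^2V_{jj}\big]\le\kappa^2/4.$$
By (2) and Taylor's formula with integral remainder,
$$\big\|a_j-a-\tfrac\varepsilon2s_ja\big\|_{L^2(\nu)}=\big\|f(\cdot-\varepsilon e_j)-f+\varepsilon\partial_jf\big\|_{L^2(dx)}\le\kappa\varepsilon^2/4.\tag{9}$$
The same holds for the second model. Since $\|a_j-b_j\|_{L^2(\nu)}\le\delta$ for all $j$, including $j=0$,
$$\|s_ja-s_j'b\|_{L^2(\nu)}\le\gamma.$$

**Step 2: coupling the scores.** Let $(Z,Z')$ be a maximal coupling of $\mathbb P_0$ and $\mathbb Q_0$. On $\{Z=Z'\}$, the common value has density $\min(a,b)^2$ with respect to $\nu$. On the complement, $Z$ and $Z'$ have densities $(a^2-b^2)_+$ and $(b^2-a^2)_+$. Thus
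$$\mathbb E\big(s_j(Z)-s_j'(Z')\big)^2\le\int\Big[(s_j-s'_j)^2\min(a,b)^2+2s_j^2(a^2-b^2)_++2s_j'^2(b^2-a^2)_+\Big]d\nu.$$
We use the identity
$$(s_j-s_j')\min(a,b)=(s_ja-s_j'b)-s_j(a-b)_++s_j'(b-a)_+,$$
whose last two terms have disjoint supports. Together with $(a-b)_+^2+(a^2-b^2)_+=2a(a-b)_+$, it gives
$$\begin{aligned}\mathbb E\big(s_j(Z)-s_j'(Z')\big)^2&\le2\gamma^2+4\int s_j^2\,a(a-b)_+\,d\nu+4\int s_j'^2\,b(b-a)_+\,d\nu\\&\le2\gamma^2+8\sqrt3\,\kappa\delta\le3\gamma^2.\end{aligned}$$
The second line uses the Cauchy–Schwarz inequality and the fourth moment bound of Step 1.

**Step 3: extrapolation.** Take $X=\psi(Z)$, $\hat S=s'(Z')$ and $\eta=\sqrt{3p}\,\gamma$. The vector $\hat S$ is centered, and $\hat X=\nabla W^*(\hat S)=\psi'(Z')$. Lemma 1, with $V$ and $W$ exchanged, gives $\mathbb EW^*(\hat S)\le\mathbb EV^*(\hat S)$. So Theorem 3 applies, and $\hat w_\theta=(d\mathbb Q_\theta/d\mathbb Q_0)(Z')$.

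For any event $A$,
$$\mathbb P_\theta(A)-\mathbb Q_\theta(A)=\mathbb E\big[w_\theta\mathbf 1_A(Z)-\hat w_\theta\mathbf 1_A(Z')\big]\le\mathbb E(w_\theta-\hat w_\theta)_++\mathbb E\big[w_\theta\mathbf 1_{Z\ne Z'}\big].$$
Since $(1-e^t)_+\le\min\{1,|t|\}$, the first term is at most $27\kappa\eta\,e^{\kappa|\theta|^2}$ by (5). The event $\{Z\ne Z'\}$ has probability $\mathrm{TV}(\mathbb P_0,\mathbb Q_0)\le\delta$. Hence the second term is at most $e^{\kappa|\theta|^2/2}\sqrt\delta\le e^{\kappa|\theta|^2}\gamma/4$. As $27\sqrt3+1/4<48$, this proves (6). ∎

### A.4 Proof of Theorem 5

Let $W:\mathbb R^k\to\mathbb R$, $\Pi$ and $\psi'$ be the potential, shift matrix and encoder of $\mathbb Q$. For $1\le j\le p$, define
$$\Lambda_j(x)=\frac{V(x)-V(x-\theta_j)}\varepsilon,\qquad\Lambda'_j(y)=\frac{W(y)-W(y-\Pi\theta_j)}\varepsilon.$$

**Step 1: relating the encoders.** Each row of $D\Lambda(x)$ is within $M\varepsilon/2$ of the corresponding row of $\nabla^2V(x)$. Hence $\|D\Lambda-\nabla^2V\|_{\mathrm{op}}\le1/2$, and
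$$(\Lambda(x)-\Lambda(x'))\cdot(x-x')\ge|x-x'|^2/2.$$
So $\Lambda$ is injective, open and has closed range, and is therefore a homeomorphism of $\mathbb R^p$. Let $g=\Lambda^{-1}\circ\Lambda'$, which is continuous.

The likelihood ratios of the two models agree almost surely at every deployed parameter. At $\theta_1,\dots,\theta_p$, this gives $\psi=g\circ\psi'$ almost surely. Then, for every deployed $\theta$,
$$V(g(y))-V(g(y)-\theta)=W(y)-W(y-\Pi\theta).\tag{10}$$
This holds for almost every $y$ because $\psi'(Z)$ has a positive density, and thus for every $y$ by continuity.

**Step 2: commutation with a lattice.** Subtracting (10) at $\theta_i$ from (10) at $\theta_i+\theta_j$, for all $j$, gives $\Lambda(g(y)-\theta_i)=\Lambda'(y-\Pi\theta_i)$. Hence $g(y-\Pi\theta_i)=g(y)-\theta_i$, and by iteration
$$g(y+\Pi a)=g(y)+a\qquad\text{for all }a\in\varepsilon\mathbb Z^p.$$
If $\Pi$ had a nonzero kernel, the lattice points nearest to that kernel would form an unbounded set on which $\Pi a$ is bounded. This contradicts the continuity of $g$. So $\Pi$ is invertible, and after a change of latent coordinates we assume $\Pi=I$.

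The function $\pi(y)=g(y)-y$ is now periodic with respect to $\varepsilon\mathbb Z^p$. By (10), so is $W(y)-V(g(y))$. Both are continuous, hence bounded. Since $\nabla^2V$ is bounded, we have, uniformly in $y$,
$$W(y)=V(y)+\nabla V(y)\cdot\pi(y)+O(1).$$

**Step 3: convexity removes the periodic part.** Fix $y$ and $v$, and let $b=\pi(y+v)+\pi(y-v)-2\pi(y)$. By convexity of $W$, uniformly over $a\in\varepsilon\mathbb Z^p$,
$$0\le W(y+a+v)+W(y+a-v)-2W(y+a)=\nabla V(y+a)\cdot b+O(1).$$
Choose $a$ nearest to $-tb$. Since $V\in\mathcal V_\kappa$, the right side is at most $-t|b|^2+O(1)$. Letting $t\to\infty$ gives $b=0$.

Thus $\pi(y+nv)$ is affine in the integer $n$ for all $y$ and $v$. Being bounded, $\pi$ equals a constant $c$. It follows that $\psi=\psi'+c$ almost surely. Comparing the laws of the two encoders under $\mathbb P_0=\mathbb Q_0$ gives $W=V(\cdot+c)$. By (2), all likelihood ratios agree. ∎
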